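\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{\bf An efficient and distribution-free independence process for
location-scale models with arbitrary continuous errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for validity of the nonparametric location-scale model $Y=q(X)+s(X)\eps$
are considered when the error distribution is unknown and merely continuous.
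Variables $U_1,\dots,U_n$ are constructed from the data which, under the model,
are close in total variation to a uniform sample independent of the covariates.
Every test of independence can therefore be applied to them with its classical
critical values. Under contiguous alternatives they retain exactly the efficient
score, so that the semiparametric power envelope is attainable in every direction
without adapting the scaling of the residuals to the error distribution. Their
independence process converges to a tucked Brownian sheet and yields a consistent
test. For $d\le4$ covariates these results hold if $q$ and $s$ have H\"older
smoothness $\beta>d/4$, and no procedure achieves them for $\beta<d/4$. In every
dimension, the $U_i$ can in addition be made to approximate the ranks of the
individual errors if and only if $\beta>d/2$.
\end{abstract}

\section{Introduction}

In a location-scale model the covariate $X$ may move and stretch the conditional
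distribution of the response $Y$, but may not change its shape. Thus
$Y=q(X)+s(X)\eps$ with $\eps$ independent of $X$, and all conditional quantile
curves are determined by two functions and one error distribution $F$. If the
errors were observed, checking the model would be a classical task. Their ranks
would be uniformly distributed for every continuous $F$, and the tests of
Hoeffding (1948) and Blum et al.\ (1961), or any other rank test, could be used.

With residuals in place of errors this simplicity is lost, and statistics have
been analysed one at a time [see Einmahl and Van Keilegom (2008a,b), Neumeyer
(2009) and Hl\'avka et al.\ (2011), and Schultheiss and B\"uhlmann (2023) for
applications in causal inference]. Birke, Neumeyer and Volgushev (2016) treat the
independence process in the quantile version of the model. They assume one
covariate, at least twice differentiable $q$ and $s$, and a positive,
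continuously differentiable error density. Their limit depends on that density,
and a smooth bootstrap provides critical values. In their Section 5.1 they point
out two difficulties. First, residual-based tests do not hold their level for
chi-square errors with fewer than two degrees of freedom, whose density is
unbounded. Second, power can depend drastically on how the residuals are scaled.
The best scaling appears to depend on the unknown $F$, and they leave open how it
could be implemented.

The present paper removes the first difficulty for all continuous $F$ and settles
the second for contiguous alternatives. We construct \emph{matched ranks}
$U_1,\dots,U_n$ with two properties. Under the model, $(X_i,U_i)_{i\le n}$ is
within $O(n^{-\eta})$ in total variation of a sample from $P_X\otimes\Un$, where
$\Un$ is the uniform distribution on $[0,1]$ (Theorem \ref{null}). Under a
contiguous alternative it is within $o(1)$ of the unobservable sample
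$(X_i,F(\eps_i))_{i\le n}$, generated from that part of the alternative which
changes of $q$, $s$ and $F$ cannot explain (Theorem \ref{eff}). Level and local
power of \emph{every} test statistic are thereby reduced to the case of observed
errors. The errors need no density, moments or Fisher information. For one
covariate it suffices that $q$ and $s$ are H\"older continuous with an exponent
above $1/4$, and the covariate distribution is arbitrary.

To our knowledge the earlier literature contains no such result for this model.
Martingale transforms make particular processes distribution-free under
regularity conditions on the error density; see Koenker and Xiao (2002) for the
linear location-scale hypothesis, and Khmaladze and Koul (2009) for a specified
error distribution in nonparametric regression. Guarantees for all statistics at
once are given by the random substitution method of Durbin (1961) and by the
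approximate co-sufficient sampling of Barber and Janson (2022). Both concern
parametric null models. The local permutation tests of Kim et al.\ (2022) and
Chen et al.\ (2026) are also justified by total variation bounds. They permute
neighbouring observations and do not compare distributions at distant covariate
values, which is what the location-scale hypothesis requires.

The construction standardizes small blocks of neighbouring observations and then
matches \emph{whole blocks} to independent uniform reference samples, with a cost
that ignores location and scale. Several known ideas enter. Optimal assignment as
a source of distribution-freeness comes from the theory of multivariate ranks
[Hallin et al.\ (2020), Deb et al.\ (2021), Huang and Sen (2023)]. The
standardization is the conformal barycentre of Douady and Earle (1986), that is,
the Cauchy likelihood estimator [McCullagh (1996)]. Section \ref{sec-ind} uses
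the conditional probability integral transformation of O'Reilly and Quesenberry
(1973) and an entropy argument in the manner of Marton (1986). The threshold
$d/4$, and the mixture showing its necessity, are familiar from functional and
variance estimation [Robins et al.\ (2009), Shen et al.\ (2020)].

Section \ref{sec-mod} contains the assumptions and the construction. The main
results and the independence process are discussed in Section \ref{sec-asy}.
Section \ref{sec-ind} treats individual ranks and lower bounds, and Section
\ref{sec-con} concludes. The proofs are collected in three appendices.

\section{The location-scale model, assumptions and matched ranks}\label{sec-mod}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i$ has distribution $P_X$ on
$[0,1]^d$. The hypothesis to be tested is
\begin{equation}\label{model}
Y_i=q(X_i)+s(X_i)\eps_i,\qquad \eps_i\sim F\mbox{ independent of }X_i .
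\end{equation}
Since $F$ is only determined up to an increasing affine map, we may normalize it
conveniently. For $w$ in the complex upper half plane and $y\in\R$ put
\[
z_w(y)=\frac{y-w}{y-\bar w},\qquad z=z_{\ii}.
\]
These numbers lie on the unit circle $\T$. The angle of $z(y)$ is
$\pi+2\arctan y$, and
\begin{equation}\label{equi}
z_w(u+vy)=z_{(w-u)/v}(y),\qquad u\in\R,\ v>0 .
\end{equation}
A \emph{barycentre} of a distribution $Q$ on $\R$ is a solution $w$ of
$\int z_w\,dQ=0$. Every continuous $Q$ has exactly one [Douady and Earle (1986)].
By (\ref{equi}) its real and imaginary parts are a location and a scale
functional, so we may assume that $F$ has barycentre $\ii$. This changes neither
the hypothesis nor the smoothness of the curves. The $\tau$-th quantile curve is
$q+F^{-1}(\tau)s$.

Let $C_L^\beta$ be the set of functions on $[0,1]^d$ whose partial derivatives up
to order $r=\lceil\beta\rceil-1$ are bounded by $L$, those of order $r$ being
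H\"older continuous with exponent $\beta-r$ and constant $L$. For $L\ge2$ and
$0<\kappa\le1/2$ let $\M=\M(\beta,L,\kappa)$ be the class of models (\ref{model})
with the following properties.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item $q,s\in C^\beta_L$ and $s\ge1/L$.
\item $F$ is continuous, $\int z\,dF=0$ and $|\int z^2\,dF|\le1-\kappa$.
\item If $d\ge4$, then $P_X$ has a density with values in $[1/L,L]$.
\end{enumerate}
For the smoothness we require
\begin{enumerate}[label=(\textbf{S})]
\item $\beta>d/4$ if $d\le4$, and $\beta>d^2/(2d+8)$ if $d\ge5$.
\end{enumerate}

\begin{rem}\rm
After normalization, every continuous $F$ satisfies (A2) for some $\kappa>0$. The
constant only keeps $F$ away from two-point distributions in uniform statements.
Condition (S) holds in every dimension if $\beta\ge d/2$. $\blacksquare$
\end{rem}

Some notation is needed. Let
\[
\ell=\lceil\log n\rceil,\qquad m=\ell^5,\qquad a=\ell^4,\qquad b=m-a,\qquad
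h_n=1/\lceil(n/m^2)^{1/d}\rceil ,
\]
and let $\Omega\subset\T$ be the set of $\ell^3$-th roots of unity. Fix a smooth
partition of unity $(\rho^0_\omega)_{\omega\in\Omega}$ on $\T$ such that
$\rho_\omega^0$ vanishes at arc distance more than $2\pi\ell^{-3}$ from $\omega$
and has $k$-th derivative $O(\ell^{3k})$ for each $k$. Put
$\rho_\omega=(1-m^{-1})\rho^0_\omega+m^{-1}\ell^{-3}$.

Let $\HH$ be the space of square summable complex sequences, viewed as a real
Hilbert space, and define $\Psi:\T\to\HH$ by
$\Psi(\zeta)=(2^{-k}\zeta^k)_{k\ge1}$. In terms of the angle $\theta$ of $z(y)$,
the generators $\partial_y$ and $y\partial_y$ of location and scale changes are
\[
D_1=(1-\cos\theta)\,\partial_\theta,\qquad D_2=-\sin\theta\,\partial_\theta .
\]
For a distribution $G$ on $\T$ write $G\varphi=\int\varphi\,dG$, and let $\Pi_G$
be the projection of $\HH$ onto the orthogonal complement of the two vectors
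$GD_1\Psi$ and $GD_2\Psi$. We order $\T$ by the angle in $[0,2\pi)$ and denote
the corresponding quantile function by $G^{-1}:(0,1)\to\T$.

\medskip\noindent{\bf Step 1 (blocks).}
If $d\le3$, put $\hat q=0$ and $\hat s=1$. If $d\ge4$, set aside the first
$\lfloor n/\ell\rfloor$ observations and compute from them the pilot estimators
$\hat q,\hat s$ of Lemma \ref{pilot}. Let
$\hat e_i=(Y_i-\hat q(X_i))/\hat s(X_i)$. Partition $[0,1]^d$ into cubes of side
$h_n$, closed at their upper faces. In each cube, cut the indices of the remaining
observations, in increasing order, into as many blocks of size $m$ as possible.
This gives blocks $I_1,\dots,I_N$ with $Nm=n(1-O(1/\ell))$, whatever the design.

\medskip\noindent{\bf Step 2 (labels).}
Split $I_j$ at random into a set $A_j$ of size $a$ and a set $B_j$ of size $b$.
Let $\hat w_j$ be the barycentre of the empirical distribution of
$(\hat e_i)_{i\in A_j}$. For $i\in B_j$ draw independent labels
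$\lambda_i\in\Omega$, where $\lambda_i=\omega$ with probability
$\rho_\omega(z_{\hat w_j}(\hat e_i))$. If there is no unique barycentre, draw the
labels uniformly. Let $\hat G$ be the empirical distribution of all $Nb$ labels.

\medskip\noindent{\bf Step 3 (matching).}
Draw independent reference samples $R_k=(R_{k1},\dots,R_{km})$ from $\Un$,
$k=1,\dots,N$, and put
\[
V_j=\frac1{\sqrt b}\sum_{i\in B_j}\big(\Psi(\lambda_i)-\hat G\Psi\big),\qquad
V_k'=\frac1{\sqrt m}\sum_{r=1}^m\big(\Psi(\hat G^{-1}(R_{kr}))-\hat G\Psi\big).
\]
Choose $\pi$ uniformly among the permutations of $\{1,\dots,N\}$ that minimize
\begin{equation}\label{cost}
\sum_{j=1}^N\big\|\Pi_{\hat G}(V_j-V'_{\pi(j)})\big\|^2 .
\end{equation}

\noindent{\bf Step 4 (matched ranks).}
Let $(U_i)_{i\in I_j}$ be the entries of $R_{\pi(j)}$ in random order.
Observations outside the blocks receive fresh uniform variables $U_i$.

\medskip
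Step 3 is a linear assignment problem. For $d\le3$ the construction depends on
none of $\beta$, $L$ and $\kappa$. For $d\ge4$ the pilot estimators use $\beta$
and $L$.

\section{Asymptotic results, the independence process and tests for model
validity}\label{sec-asy}

Write $(X,U)=(X_i,U_i)_{i\le n}$. The first result describes the null
distribution.

\begin{theo}\label{null}
Under (S) there are $C,\eta>0$, depending only on $d,\beta,L,\kappa$, such that
for all models in $\M$
\[
\big\|\Law(X,U)-(P_X\otimes\Un)^n\big\|_{\TV}\le Cn^{-\eta}.
\]
\end{theo}

All proofs for this section are given in Appendix \ref{appA}. By the theorem, any
test that has level $\alpha$ for a uniform sample independent of the covariates
has level $\alpha+Cn^{-\eta}$ on all of $\M$ when applied to the matched ranks.
This covers all rank and permutation tests, also those whose statistic is learned
from the data.

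\begin{rem}\rm\label{exact}
If $d\le3$ and $q$ and $s$ are constant on the covariates of each block, the proof
shows that the $U_i$ are \emph{exactly} i.i.d.\ uniform given the covariates, for
every $F$. Thus the hypothesis that finitely many populations differ only in
location and scale has exact tests to which the efficiency results below apply.
$\blacksquare$
\end{rem}

Theorem \ref{null} alone could be achieved by ignoring the data, so we turn to
power. Fix a model in $\M(\beta,L/2,2\kappa)$, put $P=P_X\otimes F$, and let
\[
\mathcal H=\Big\{g\in L_2(P)\;\Big|\;\int g(x,y)\,dF(y)=0\mbox{ for
$P_X$-almost all }x\Big\}.
\]
A \emph{local alternative in direction} $g\in\mathcal H$ keeps $q$, $s$ and
$P_X$, and gives $(X_i,\eps_i)$ a distribution $P_n$ with
\[
\int\Big(\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12 g\,dP^{1/2}\Big)^2\to0 .
\]
We write $P_{n,g}$, $E_{n,g}$ and $\Law_{n,g}$ for the resulting probabilities,
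expectations and distributions.

Some directions stay within the model. Let $\mathcal T_F$ be the space of all
$\psi\in L_2(F)$ for which there are $c_1,c_2\in\R$ with
\begin{equation}\label{score}
\int\psi\varrho\,dF=\int(c_1+c_2y)\varrho'(y)\,dF(y)\qquad\mbox{for all }
\varrho\in C_c^\infty(\R).
\end{equation}
Its non-zero elements are the scores $-((c_1+c_2y)f)'/f$, $f=F'$, of those
location-scale changes that have finite Fisher information. Its dimension is $0$,
$1$ or $2$. With $L_2^0$ denoting centered functions, let
\[
\mathcal N=L_2^0(F)+L_2(P_X)\otimes\mathcal T_F,\qquad
\mathcal H\ominus\mathcal N=L_2^0(P_X)\otimes\big(L_2^0(F)\ominus\mathcal T_F\big).
\]
The \emph{efficient score} $g^*$ is the orthogonal projection of $g$ onto
$\mathcal H\ominus\mathcal N$.

\begin{theo}\label{eff}
Under (S), for every $g\in\mathcal H$,
\[
\Big\|\Law_{n,g}(X,U)-\Law_{n,g^*}\big((X_i,F(\eps_i))_{i\le n}\big)\Big\|_{\TV}
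\longrightarrow0 .
\]
\end{theo}

Thus a test applied to the matched ranks has, against $g$, the power that it would
have against $g^*$ if $q$, $s$ and $F$ were known. The passage from $g$ to $g^*$
cannot be avoided. This follows from the usual argument for semiparametric power
bounds [Choi et al.\ (1996)]. Let $\Phi$ be the standard normal distribution
function.

\begin{cor}\label{env}
Assume (S). If tests $\phi_n$ satisfy $\limsup_n\sup_{\M}E\phi_n\le\alpha$, then
\[
\limsup_n E_{n,g}\phi_n\le\Phi\big(\|g^*\|-\Phi^{-1}(1-\alpha)\big)
\qquad\mbox{for all }g\in\mathcal H .
\]
For each $g$ the bound is attained by such a sequence of tests that depends on the
data only through $(X,U)$.
\end{cor}

\begin{rem}\rm
This answers the scaling question of Birke et al.\ (2016) for contiguous
alternatives. The matched ranks are computed without knowledge of $F$, and no
other scaling, even one chosen with that knowledge, yields a higher power
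envelope. Entire power functions can also be reproduced. Let $\phi_n$ be any tests
whose limiting local power depends on $g$ only through $g^*$. Applied to
$(X_i,q(X_i)+s(X_i)F^{-1}(U_i))_{i\le n}$, with $q,s,F$ from the fixed model, they
become tests based on $(X,U)$. These have the same limiting power by Theorem
\ref{eff} and keep their asymptotic level on all of $\M$ by Theorem \ref{null}.
What remains is the choice of a statistic, which also has to be made when the
errors are observed. $\blacksquare$
\end{rem}

\begin{rem}\rm
For normal or $t$-distributed errors $\mathcal T_F$ has dimension two. For
$\chi^2_k$ errors with $k\le4$ it is spanned by $y-k$ (in the original units). For
uniform errors and for singular $F$ it is $\{0\}$, so that ignorance of $q$ and
$s$ costs no local power. $\blacksquare$
\end{rem}

Let $F_X$ be the distribution function of the covariates and $\hat F_{X,n}$ its
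empirical version. The independence process of the matched ranks is
\[
S_n(t,u)=\frac1{\sqrt n}\sum_{i=1}^n\big(I\{X_i\le t\}-\hat F_{X,n}(t)\big)
I\{U_i\le u\},\qquad t\in[0,1]^d,\ u\in[0,1].
\]
The Kolmogorov-Smirnov test rejects for large $K_n=\sup_{t,u}|S_n(t,u)|$. Its
critical value, with randomization on the boundary, is obtained by keeping the
covariates fixed and replacing the $U_i$ by fresh uniform variables.

\begin{cor}\label{proc}
Assume (S).
\begin{enumerate}[label=(\alph*)]
\item Under $P_{n,g}$ the process $S_n$ converges weakly in
$\ell^\infty([0,1]^{d+1})$ to a Gaussian process with mean
$\int I\{x\le t,F(y)\le u\}g^*(x,y)\,dP$ and covariance
\[
\big(F_X(t\wedge t')-F_X(t)F_X(t')\big)(u\wedge u'-uu').
\]
The test rejects with probability $\alpha+O(n^{-\eta})$, uniformly on $\M$.
\item Suppose instead that the conditional distributions of $Y$ given $X=x$ are
fixed and continuous, depend weakly continuously on $x\in[0,1]^d$, and admit no
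representation (\ref{model}). Then $K_n\to\infty$ in probability and the power
tends to one.
\end{enumerate}
\end{cor}

For $d=1$ and continuous $F_X$, the null limit is the tucked Brownian sheet of
Blum et al.\ (1961), up to the time change $F_X$.

\section{Individual ranks and the necessary smoothness}\label{sec-ind}

Step 4 shuffles the values within blocks. For residual plots one would also like
$U_i$ to describe the $i$-th error. This can be arranged by choosing the order
differently. With componentwise integer parts and multi-indices $\nu$, let
\[
T_j=\Big(\sum_{i\in B_j}\lfloor nX_i\rfloor^\nu I\{\lambda_i=\omega\}
\Big)_{|\nu|\le\lfloor d/2\rfloor,\ \omega\in\Omega}.
\]
Consider the uniform distribution on all label vectors in $\Omega^{B_j}$ that give
the observed value of $T_j$. For $i\in B_j$ let $Q_i$ be the conditional
distribution of its $i$-th coordinate, given that the earlier coordinates equal
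the observed labels. Draw $\xi_i$ uniformly between
$Q_i(\{\omega<\lambda_i\})$ and $Q_i(\{\omega\le\lambda_i\})$. For $i\in A_j$ draw
$\xi_i$ from $\Un$. Now define $U_i^\circ$ as in Step 4, but arrange the entries
of $R_{\pi(j)}$ so that they have the same ranks as $(\xi_i)_{i\in I_j}$.

\begin{theo}\label{ind}
Let $d\ge1$ and $\beta>d/2$. Then Theorems \ref{null} and \ref{eff} hold with
$U^\circ$ in place of $U$. Moreover, uniformly over the models in $\M$ with a
given $F$,
\[
\frac1n\sum_{i=1}^nE|U_i^\circ-F(\eps_i)|\longrightarrow0 .
\]
\end{theo}

The next result shows that the thresholds are not artefacts of the construction.

\begin{theo}\label{low}
Let $\M_0\subset\M$ consist of the models with uniform $P_X$, $s\equiv1$, standard
Cauchy $F$ and $q\in C_L^\beta$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta\le d/2$, there is $c_0>0$ such that for all large $n$ and all
possibly randomized statistics $U_1,\dots,U_n$ with values in $[0,1]$,
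\[
\sup_{\M_0}\Big\{\big\|\Law(X,U)-(P_X\otimes\Un)^n\big\|_{\TV}
+\frac1n\sum_{i=1}^nE|U_i-F(\eps_i)|\Big\}\ge c_0 .
\]
\item If $\beta<d/4$, there is a direction $g$ at $q\equiv0$ with $g^*\ne0$ such
that $E_{n,g}\phi_n\le\sup_{\M_0}E\phi_n+o(1)$ for all tests $\phi_n$.
\end{enumerate}
\end{theo}

The proofs are given in Appendix \ref{appB}. By (a), the condition of Theorem
\ref{ind} is necessary in every dimension. By (b), no statistics satisfy both
Theorem \ref{null} and Theorem \ref{eff} when $\beta<d/4$.

\section{Conclusion}\label{sec-con}

Testing a nonparametric location-scale model has been reduced to testing
independence with observed errors. The reduction holds for every continuous error
distribution and every test statistic, and it loses only the local information
that any valid test must lose. Some questions remain open. These include the case
$\beta=d/4$ and, for $d\ge5$, the range $d/4<\beta\le d^2/(2d+8)$. For fixed
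alternatives we have shown consistency, but no optimality. Finally, the procedure
is randomized and its block sizes were chosen to simplify the proofs. We make no
claim about its power in moderate samples, or about efficient computation of
$U^\circ$ for $d\ge2$.

\appendix

\section{Proofs of the main results}\label{appA}

Lemma \ref{ideal} shows that the blocks are almost i.i.d., which gives Theorem
\ref{null}. Lemmas \ref{match} and \ref{lin} show that the matching preserves
efficient scores, which gives Theorem \ref{eff}. Auxiliary facts are proved in
Appendix \ref{appC}. Throughout, $n$ is large and $C$ denotes varying constants.
In uniform statements these depend only on $d,\beta,L,\kappa$.

\medskip\noindent{\bf Preliminaries.}
Differentiation with respect to $w$ gives
\begin{equation}\label{diff}
dz_w=\frac{1-z_w}{2\ii\operatorname{Im}w}\,(z_w\,d\bar w-dw).
\end{equation}
Hence, for smooth $\varphi$ on $\T$, the derivatives of order $k$ of
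$w\mapsto\varphi(z_w(y))$ are bounded on compact sets by $C\|\varphi\|_{C^k}$,
\emph{uniformly in $y$}. This fact replaces all regularity and tail conditions on
$F$. Note also that $\|\log\rho_\omega\|_{C^k}\le\ell^C$ for fixed $k$.

Under the model, $\hat e_i=u(X_i)+v(X_i)\eps_i$, where $u=(q-\hat q)/\hat s$ and
$v=s/\hat s\ge L^{-2}$ belong to $C^\beta_C$. There is $\eta_0>0$ such that
\begin{equation}\label{osc}
\mbox{$u$ and $v$ oscillate by at most $\delta_n=n^{-1/4-\eta_0}$ on each cube}
\end{equation}
with probability at least $1-C/n$. Indeed, for $d\le3$ the oscillation is at most
$Ch_n^{\beta\wedge1}$, and $(\beta\wedge1)/d>1/4$. For $d\ge4$ we have $\beta>1$.
Apply Lemma \ref{pilot} and the interpolation inequality
$\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/\beta}$, valid on $C^\beta_C$, to $u$
and $v-1$. This bounds the oscillation by
$\ell^Cn^{-1/d-(\beta-1)/(2\beta+d)}$, and $1/d+(\beta-1)/(2\beta+d)>1/4$ is
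equivalent to $\beta>d^2/(2d+8)$. In Lemmas \ref{ideal} and \ref{match} we
condition on the covariates and the pilot sample and assume (\ref{osc}).

Let $\bar u_j,\bar v_j$ be the averages of $u(X_i),v(X_i)$ over $I_j$. By
(\ref{equi}), the distribution of the labels is unchanged if $\hat e_i$ is
replaced by
\[
\tilde e_i=(\hat e_i-\bar u_j)/\bar v_j=u_i+(1+v_i)\eps_i,\qquad i\in I_j .
\]
The numbers $u_i,v_i$ so defined satisfy
\begin{equation}\label{center}
\sum_{i\in I_j}u_i=\sum_{i\in I_j}v_i=0,\qquad |u_i|+|v_i|\le C\delta_n .
\end{equation}
Generate the split of $I_j$ by a uniformly random enumeration
$\sigma(1),\dots,\sigma(m)$ whose first $a$ elements form $A_j$. Put
\[
\eps'_j=(\eps'_{jr})_{r\le m}=(\eps_{\sigma(r)})_{r\le m},\qquad
\Lambda_j=(\lambda_{\sigma(r)})_{a<r\le m}.
\]
Then $\eps_j'$ is a sample from $F$ that is independent of $\sigma$. By
Hoeffding's inequality the event
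\[
\mathcal E_j=\Big\{\Big|\frac1a\sum_{r\le a}z(\eps'_{jr})^k-\int z^k\,dF\Big|
\le C\ell^{-3/2}\mbox{ for }k=1,2\Big\}
\]
has probability at least $1-Cn^{-2}$. We speak of the \emph{ideal model} if all
$u_i$ and $v_i$ are replaced by zero. There the pairs $(\eps'_j,\Lambda_j)$ are
i.i.d.

\begin{lemma}\label{ideal}
The distribution of $(\eps_j',\Lambda_j)_{j\le N}$ differs from that in the ideal
model by at most $\ell^Cn^{1/2}\delta_n^2+C/n$ in total variation.
\end{lemma}

\noindent{\bf Proof.}
Fix $j$, $\sigma$ and a value of $\eps'_j$ for which $\mathcal E_j$ holds.
Multiply all $u_i,v_i$ by $t\in[0,1]$. This changes the two averages in
$\mathcal E_j$ by $O(\delta_n)$. By Lemma \ref{bary}(b) the sample indexed by
$A_j$ has a unique barycentre $w(t)=\ii+O(\ell^{-3/2})$. It solves
\[
\frac1a\sum_{r\le a}z_{w_r(t)}(\eps'_{jr})=0,\qquad\mbox{where }
w_r(t)=\frac{w(t)-tu_{\sigma(r)}}{1+tv_{\sigma(r)}},
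\]
and the derivative of this equation in $w$ has a bounded inverse. Implicit
differentiation gives $|w_r'(t)|\le C\delta_n$ and $|w_r''(t)|\le C\delta_n^2$ for
all $r\le m$. It also shows that $w_r'(0)$ is linear in
$(u_{\sigma(k)},v_{\sigma(k)})_{k\le m}$, with coefficients that depend only on
$\eps_j'$.

Given $\eps'_j$ and $\sigma$, a label vector $(\omega_r)_{r>a}$ has probability
\[
p(t)=\prod_{r>a}\rho_{\omega_r}\big(z_{w_r(t)}(\eps'_{jr})\big).
\]
The first two derivatives of $\log p$ are bounded by $\ell^C\delta_n$ and
$\ell^C\delta_n^2$. Therefore
\[
p(1)=p(0)\big(1+(\log p)'(0)+O(\ell^C\delta_n^2)\big).
\]
Here $p(0)$ does not depend on $\sigma$, and by (\ref{center}) the average of
$(\log p)'(0)$ over $\sigma$ is zero. So, given $\eps'_j$ alone, the actual and
the ideal probabilities of every value of $\Lambda_j$ have ratio
$1+O(\ell^C\delta_n^2)$. Their squared Hellinger distance is at most
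$\ell^C\delta_n^4$. Given all $\eps'_j$ the blocks are independent, and squared
Hellinger distances are subadditive over products. Finally,
$\bigcap_j\mathcal E_j$ has probability at least $1-C/n$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{null}.}
Steps 3 and 4 use the responses and the splits only through
$(\Lambda_j)_{j\le N}$. By Lemma \ref{ideal} it suffices to show that the $U_i$
are i.i.d.\ uniform in the ideal model. Let $\tau$ be a fixed permutation.
Replacing $(\Lambda_j)$ by $(\Lambda_{\tau(j)})$ leaves $\hat G$ and the $V_k'$
unchanged, and replaces each minimizer $\pi$ of (\ref{cost}) by $\pi\circ\tau$.
The $\Lambda_j$ are i.i.d.\ and independent of $R=(R_k)$. Hence $\pi$ and
$\pi\circ\tau$ have the same conditional distribution given $R$. So $\pi$ is
uniform and independent of $R$, and $(R_{\pi(j)})_j$ is an array of independent
uniform variables. Step 4 preserves this property. The same argument proves Remark
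\ref{exact}. \hfill$\Box$

\medskip
Now fix the model. Let $G$ be the distribution of $z(\eps_1)$, so that
$G^{-1}=z\circ F^{-1}$, and put
\[
W_j=\frac1{\sqrt m}\sum_{r=1}^m\big(\Psi(z(\eps'_{jr}))-G\Psi\big),\qquad
W_k'=\frac1{\sqrt m}\sum_{r=1}^m\big(\Psi(G^{-1}(R_{kr}))-G\Psi\big).
\]

\begin{lemma}\label{match}
In the ideal model, $N^{-1}\sum_j\|\Pi_G(W_j-W'_{\pi(j)})\|^2=o_P(1)$.
\end{lemma}

\noindent{\bf Proof.}
Let $\varphi:\T\to\HH$ be smooth. On $\mathcal E_j$ write
$\hat w_j=\ii-c_{j1}-\ii c_{j2}$ with real $c_{jr}=O(\ell^{-3/2})$, and put
$c_{jr}=0$ otherwise. Condition on the split and on the errors in $A_j$, and
assume $\mathcal E_j$. The variables $\varphi(\lambda_i)-\varphi(z(\eps_i))$,
$i\in B_j$, are then i.i.d.\ with second moment $O(\ell^{-3})$. Their mean is
$\sum_rc_{jr}GD_r\varphi+O(\ell^{-3})$, because the rounding to labels and the
second order Taylor remainder in $\hat w_j$ both contribute $O(\ell^{-3})$. Since
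$b\le\ell^5$ and $\mathcal E_j$ fails with probability $O(n^{-2})$, we get
\begin{equation}\label{exp}
\frac1{\sqrt b}\sum_{i\in B_j}\big(\varphi(\lambda_i)-\varphi(z(\eps_i))\big)
=\sqrt b\sum_{r=1}^2c_{jr}\,GD_r\varphi+\Xi_j,\qquad E\|\Xi_j\|^2\le C/\ell .
\end{equation}
Averaging over $j$ gives $\hat G\varphi-G\varphi=O_P(\ell^{-3/2})$. In particular
$\hat G\to G$ weakly in probability. Taking $\varphi=D_r\Psi$ and using Lemma
\ref{bary}(c), we obtain $\|\Pi_{\hat G}-\Pi_G\|=O_P(\ell^{-3/2})$.

Put $\tilde V_j=V_j+\sqrt b(\hat G\Psi-G\Psi)$. A common shift of all $V_j$ does
not change the minimizers of (\ref{cost}). Apply $\Pi_{\hat G}$ to (\ref{exp})
with $\varphi=\Psi$. As $\Pi_G(GD_r\Psi)=0$, the first term on the right becomes
$O_P(\ell^{5/2}\ell^{-3/2}\ell^{-3/2})=o_P(1)$, uniformly in $j$. Moreover,
$b^{-1/2}\sum_{i\in B_j}(\Psi(z(\eps_i))-G\Psi)-W_j$ has second moment $O(a/m)$.
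Hence
\begin{equation}\label{app1}
\frac1N\sum_j\|\Pi_{\hat G}\tilde V_j-\Pi_GW_j\|^2=o_P(1).
\end{equation}
Given the labels, the second moment of $V_k'-W_k'$ is at most
$\int_0^1\|\Psi\circ\hat G^{-1}-\Psi\circ G^{-1}\|^2$. This is $o_P(1)$ by weak
convergence and $G(\{1\})=0$. Thus
\begin{equation}\label{app2}
\frac1N\sum_k\|\Pi_{\hat G}V'_k-\Pi_GW'_k\|^2=o_P(1).
\end{equation}

Both $(W_j)$ and $(W_k')$ are i.i.d.\ samples from the same distribution
$\Gamma_m$. By the central limit theorem in $\HH$, $\Gamma_m$ converges weakly to
a Gaussian distribution $\Gamma$ with the same second moment, and hence in the
quadratic Wasserstein distance. Coupling the two samples with samples from
$\Gamma$ shows that both empirical distributions converge to $\Gamma$ in this
distance, in probability. So there is a random permutation $\pi_0$ with
$N^{-1}\sum_j\|W_j-W'_{\pi_0(j)}\|^2=o_P(1)$. By (\ref{app1}) and (\ref{app2}),
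$N^{-1}\sum_j\|\Pi_{\hat G}(\tilde V_j-V'_{\pi_0(j)})\|^2=o_P(1)$. The same then
holds for the minimizer $\pi$. A second use of (\ref{app1}) and (\ref{app2})
completes the proof. \hfill$\Box$

\begin{lemma}\label{lin}
Under the fixed model, for every $g\in\mathcal H\ominus\mathcal N$,
\[
\frac1{\sqrt n}\sum_{i=1}^ng(X_i,F^{-1}(U_i))
=\frac1{\sqrt n}\sum_{i=1}^ng(X_i,\eps_i)+o_P(1).
\]
\end{lemma}

\noindent{\bf Proof.}
By Theorem \ref{null} and Chebyshev's inequality, each of the two normalized sums
exceeds $t$ in absolute value with probability at most $\|g\|^2/t^2+o(1)$. So it
suffices to treat a set of functions with dense span. By Lemma \ref{dense}(a) we
may take $g(x,y)=\gamma(x)\varphi(z(y))$. Here $\gamma$ is a polynomial with
$\int\gamma\,dP_X=0$, and $\varphi$ is a real trigonometric polynomial with
$G\varphi=GD_1\varphi=GD_2\varphi=0$. Such a $\varphi$ equals
$\langle c,\Psi-G\Psi\rangle$ for some $c\in\HH$ with $\Pi_Gc=c$.

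Let $\gamma_j$ be the average of $\gamma(X_i)$ over $I_j$ minus its average over
all blocks, so that $\sum_j\gamma_j=0$. Replace $\gamma(X_i)$ by $\gamma_j$ for
$i\in I_j$, and by zero outside the blocks. The mean square of these changes is
$o_P(1)$. By Theorem \ref{null} and Chebyshev's inequality given the covariates,
both sums change by $o_P(1)$. Their difference becomes
\[
\sqrt{m/n}\sum_j\gamma_j\Delta_j,\qquad
\Delta_j=\langle c,\Pi_G(W'_{\pi(j)}-W_j)\rangle .
\]
Given the covariates, this is a function of $(\eps'_j,\Lambda_j)_j$ and
independent randomness. By Lemma \ref{ideal} we may pass to the ideal model. There
the symmetry used for Theorem \ref{null} shows that $\Delta_1,\dots,\Delta_N$ are
exchangeable. Given their unordered values, the difference has second moment at
most
\[
\frac mn\,\frac1{N-1}\sum_j\gamma_j^2\sum_j\Delta_j^2\le\frac CN\sum_j\Delta_j^2 .
\]
This is $o_P(1)$ by Lemma \ref{match}. \hfill$\Box$

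\medskip\noindent{\bf Proof of Theorem \ref{eff}.}
For every $g\in\mathcal H$ we have under $P_{n,0}$
\[
\log\frac{dP_{n,g}}{dP_{n,0}}=\frac1{\sqrt n}\sum_{i=1}^ng(X_i,\eps_i)
-\frac12\|g\|^2+o_P(1)
\]
[van der Vaart (1998), Lemma 25.14]. All these sequences are therefore mutually
contiguous. Subadditivity of the squared Hellinger distance gives
$\limsup_n\|P_{n,g}-P_{n,g'}\|_{\TV}\le\|g-g'\|$. By Lemma \ref{dense}(b) we may
thus assume that $g=g^*+k$, where $k\in\mathcal N$ and $P_{n,k}$ is generated by a
model in $\M$ for large $n$. Let
\[
Z_n(X,U)=\exp\Big(\frac1{\sqrt n}\sum_{i=1}^ng^*(X_i,F^{-1}(U_i))
-\frac12\|g^*\|^2\Big).
\]
Since $g^*\perp k$, Lemma \ref{lin} and contiguity give
$dP_{n,g}/dP_{n,k}=Z_n(X,U)+o_P(1)$ under $P_{n,k}$. For any tests $\phi_n$ and
fixed $M$ it follows that
\begin{align*}
E_{n,g}\phi_n(X,U)
&\ge E_{n,k}\big[(\phi_n\cdot(Z_n\wedge M))(X,U)\big]-o(1)\\
&=E_{n,0}\big[(\phi_n\cdot(Z_n\wedge M))(X,F(\eps))\big]-o(1)\\
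&\ge E_{n,g^*}\phi_n(X,F(\eps))-\epsilon(M)-o(1),
\end{align*}
where $\epsilon(M)\to0$ as $M\to\infty$. The equality uses the uniformity of
Theorem \ref{null} over $\M$. The last step uses contiguity and
$Z_n(X,F(\eps))=dP_{n,g^*}/dP_{n,0}+o_P(1)$. Let $M\to\infty$ and apply the same
argument to $1-\phi_n$. As the $\phi_n$ are arbitrary, the assertion follows.
\hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{env}.}
For $k$ as in Lemma \ref{dense}(b) we have $\limsup_nE_{n,k}\phi_n\le\alpha$.
Under $P_{n,k}$ the variable $\log(dP_{n,g}/dP_{n,k})$ is asymptotically normal
with variance $\|g-k\|^2$ and mean $-\|g-k\|^2/2$. The Neyman-Pearson lemma gives
the bound with $\|g-k\|$ in place of $\|g^*\|$. Now let $k\to g-g^*$. If
$g^*\ne0$, Theorems \ref{null} and \ref{eff} show that the bound is attained by
rejecting when
$n^{-1/2}\sum_ig^*(X_i,F^{-1}(U_i))>\|g^*\|\Phi^{-1}(1-\alpha)$. If $g^*=0$, take
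$\phi_n\equiv\alpha$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{proc}.}
By Theorem \ref{eff}, the limit in (a) is that of the ordinary independence
process of $(X_i,F(\eps_i))$ under $P_{n,g^*}$. It follows from the classical null
limit [van der Vaart and Wellner (1996), Chapter 3.8] and Le Cam's third lemma.
The level follows from Theorem \ref{null}.

For (b), let $w(x)$ be the barycentre of the conditional distribution of $Y$, and
let $G_x$ be the conditional distribution of $z_{w(x)}(Y)$ given $X=x$. By Lemma
\ref{bary}(b) both are continuous in $x$. Put $\bar G=\int G_x\,dP_X(x)$ and
\[
\gamma(x)=\Pi_{\bar G}(G_x\Psi-\bar G\Psi).
\]
The vector $G_x\Psi$ determines $G_x$, so it is not almost surely constant. Its
first coordinate is zero. By Lemma \ref{bary}(c), $\Pi_{\bar G}$ is injective on
such vectors. Hence $\gamma$ is continuous, centered and not almost surely zero.

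Let $x_j$ be a covariate value from block $j$. The pilot estimators satisfy (A1)
whatever the data, and $\sup_x|\int\zeta^2dG_x|<1$ by compactness. Uniform
continuity, the law of large numbers and Lemma \ref{bary}(b) therefore show that
$b^{-1}\sum_{i\in B_j}\Psi(\lambda_i)-G_{x_j}\Psi$ tends to zero in conditional
mean square, uniformly in $j$. It follows that $\hat G\to\bar G$ weakly in
probability and
\[
\frac1N\sum_j\|b^{-1/2}\Pi_{\hat G}V_j-\gamma(x_j)\|^2=o_P(1).
\]
As in Lemma \ref{match}, the empirical distribution of the $V_k'$ converges in
Wasserstein distance to that of a centered Gaussian vector $W$ with the covariance
of $\Psi$ under $\bar G$. For $c\ne0$ the function $\langle c,\Psi\rangle$ is real
analytic and not constant. As $\bar G$ has no atoms, $\langle c,W\rangle$ has
positive variance.

Choose a set $A$ with $c=E[\gamma(X)I\{X\in A\}]\ne0$ and put $p=P_X(A)$. Couple
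$X$ and $W$ so that $X\in A$ exactly when $\langle c,W\rangle$ exceeds its
$(1-p)$-quantile, and so that they are independent given $I\{X\in A\}$. Then
\[
E\langle\gamma(X),W\rangle=\frac{E[\langle c,W\rangle I\{X\in A\}]}{p(1-p)}>0 .
\]
The permutation $\pi$ maximizes $\sum_j\langle\Pi_{\hat G}V_j,V'_{\pi(j)}\rangle$,
and the maximal covariance over couplings is continuous in the Wasserstein
distance. Hence $N^{-1}\sum_j\langle\gamma(x_j),V'_{\pi(j)}\rangle\ge1/C$ with
probability tending to one.

Partition $[0,1]^d$ into a bounded number of boxes, each a union of cubes, on
which $\gamma$ varies sufficiently little. Since $N^{-1}\sum_k\|V_k'\|^2$
converges in probability to a constant, some box $J$ satisfies
$\|\sum_{j:x_j\in J}V'_{\pi(j)}\|\ge N/C$ with probability tending to one. The
function $\Psi\circ\hat G^{-1}$ has total variation at most $C$, and observations
outside the blocks contribute $O_P(\sqrt n)$. Integration by parts thus gives
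\[
\sup_u\Big|\sum_{i=1}^nI\{X_i\in J\}(I\{U_i\le u\}-u)\Big|
\ge N\sqrt m/C-O_P(\sqrt n).
\]
The $U_i$ are always a permutation of a uniform sample, so the left side is at
most $2^d\sqrt nK_n+O_P(\sqrt n)$. Therefore $K_n\ge\sqrt{n/m}/C-O_P(1)$, while
the critical values are $O_P(1)$. \hfill$\Box$

\section{Proofs for individual ranks and lower bounds}\label{appB}

\noindent{\bf Proof of Theorem \ref{ind}.}
Condition as in Appendix \ref{appA}, and also on the splits and the errors in all
$A_j$. Assume that all $\mathcal E_j$ hold. The labels are then independent. For
$i\in B_j$ we have $P(\lambda_i=\omega)=p_{j\omega}(X_i)$, where
\[
p_{j\omega}(x)=\int\rho_\omega\big(z_{(\hat w_j-u(x))/v(x)}(y)\big)\,dF(y).
\]
The $\hat w_j$ lie in a fixed compact set. By (\ref{diff}) and
$\rho_\omega\ge\ell^{-8}$, the function $\log p_{j\omega}$ belongs to
$C^\beta_{\ell^C}$. Let $\beta'=\beta\wedge(\lfloor d/2\rfloor+1)>d/2$. Taylor
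expansion on the cube of block $j$ gives polynomials $t_{j\omega}$ of degree at
most $\lfloor d/2\rfloor$ with
\[
\big|\log p_{j\omega}(X_i)-t_{j\omega}(\lfloor nX_i\rfloor/n)\big|
\le\epsilon_n:=\ell^C(h_n^{\beta'}+n^{-1}),\qquad i\in B_j .
\]
Replace the label probabilities by probabilities proportional to
$\exp t_{j\omega}(\lfloor nX_i\rfloor/n)$. Each changes by a factor
$1+O(\epsilon_n)$. The joint distribution of all labels therefore changes by at
most $C\sqrt n\,\epsilon_n$ in total variation, which is polynomially small.

After this replacement, the probability of a label vector in block $j$ is a
function of $T_j$. Given the $T_j$, the label vectors are thus independent and
uniform on their level sets. By construction the $\xi_i$ are then i.i.d.\ uniform
and independent of $(T_j)$. Consequently the actual distribution of
$((T_j),(\xi_i))$ is within $C\sqrt n\,\epsilon_n$ of the product of the actual
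distribution of $(T_j)$ with uniform distributions. The $T_j$ contain the label
counts ($\nu=0$), which are all that Step 3 uses. Independent uniform $\xi_i$
produce the random order of Step 4. Hence
\[
\|\Law(X,U^\circ)-\Law(X,U)\|_{\TV}\le C\sqrt n\,\epsilon_n+C/n ,
\]
which proves Theorem \ref{null} for $U^\circ$. The proofs of Lemma \ref{lin} and
Theorem \ref{eff} use only that theorem and the set of values assigned to each
block. So they apply to $U^\circ$ as well.

For the last assertion fix one block and keep the conditioning. Replacing
$\tilde e_i$ by $\eps_i$ for $i\in B_j$ changes the distribution of
$(\eps_i,\lambda_i)_{i\in B_j}$ by at most $\ell^C\delta_n=o(1)$. We may therefore
assume that the labels are i.i.d., with some distribution $\bar p$. Then $Q_i$ is
the true conditional distribution of $\lambda_i$ given $T_j$ and the earlier
labels. Write $H$ for entropy and $\mathrm{KL}$ for Kullback-Leibler divergence.
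The chain rule gives
\[
\sum_{i\in B_j}E\,\mathrm{KL}(Q_i\,\|\,\bar p)
=H\big((\lambda_i)_{i\in B_j}\big)-H\big((\lambda_i)_{i\in B_j}\mid T_j\big)
=H(T_j)\le C\ell^4,
\]
because $T_j$ has $O(\ell^3)$ integer coordinates in $[0,mn^d]$. By Pinsker's
inequality, $b^{-1}\sum_{i\in B_j}E\|Q_i-\bar p\|_{\TV}\le C\ell^{-1/2}$.

The angles of $\lambda_i$ and $z(\eps_i)$ differ by $o_P(1)$. Since $F$ is
continuous, the distribution function of $\bar p$ converges uniformly to that of
$G$, which is continuous and takes the value $F(\eps_i)$ at $z(\eps_i)$. With
$a/m\to0$ we obtain
\[
\frac1m\sum_{i\in I_j}E|\xi_i-F(\eps_i)|\to0 ,
\]
uniformly in $j$, $q$, $s$ and $P_X$. Finally,
$m^{-1}\sum_{i\in I_j}|U_i^\circ-\xi_i|$ is the $L_1$ distance between the
empirical distribution functions of $R_{\pi(j)}$ and $(\xi_i)_{i\in I_j}$. Both
approach the uniform distribution function. For the second this follows from the
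last display. For the first it follows from the Dvoretzky-Kiefer-Wolfowitz
inequality and a union bound over the reference samples, as $m/\log n\to\infty$.
\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{low}.}
Let $f$ be the Cauchy density and $\psi=-f'/f$. All derivatives of $\log f$ are
bounded. The variable $z(\eps_1)$ is uniform on $\T$, so (A2) holds. Partition
$[0,1]^d$ into cubes of side $h$, and let $n_k$ be the number of covariates in the
$k$-th cube. Let $0\le\varrho\le1$ be smooth and non-zero with support in
$(0,1)^d$, and let $\varrho_k$ be its rescaled copy on the $k$-th cube. For
independent fair signs $\sigma_k$ put $q_\sigma=\delta\sum_k\sigma_k\varrho_k$.
This function lies in $C_L^\beta$ if $\delta h^{-\beta}$ is small enough,
depending on $\varrho$.

(a) Take $h=1/\lceil n^{1/d}\rceil$ and $\delta=cn^{-1/2}$ with small $c>0$. The
$n_k$ have bounded moments of every order. Let $\Delta$ be the supremum in the
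assertion, and consider
\[
S=\sum_iq_\sigma(X_i)(U_i-\tfrac12)=\delta\sum_k\sigma_kb_k,\qquad
b_k=\sum_i\varrho_k(X_i)(U_i-\tfrac12).
\]
Given the data and $U$, the signs are independent with means
\[
\mu_k=\tanh\Big(\frac12\sum_i\log
\frac{f(Y_i-\delta\varrho_k(X_i))}{f(Y_i+\delta\varrho_k(X_i))}\Big)
=\delta\sum_i\varrho_k(X_i)\psi(\eps_i)+O(\delta^2n_k^2).
\]
Since $|b_k|\le n_k$ and $|\mu_k|\le C\delta n_k$, we have
$ES^2\le\delta^2E\sum_kn_k^2+C\delta^4E(\sum_kn_k^2)^2\le C$. Insert the expansion
of $\mu_k$ into $ES=\delta\sum_kE[\mu_kb_k]$, and replace $U_i$ by $F(\eps_i)$ in
$b_k$. By the Cauchy-Schwarz inequality the replacement costs at most
$C\sqrt\Delta$. As $E\psi(\eps_1)=0$ and $E[\psi(\eps_1)F(\eps_1)]=\int f^2$, we
find
\[
ES\ge c^2\int\varrho^2\int f^2-C\sqrt\Delta-Cn^{-1/2}.
\]
On the other hand, for each fixed $\sigma$ the statistic $S$ has mean zero and
bounded variance under $(P_X\otimes\Un)^n$. Any two distributions satisfy
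\[
|E_PS-E_QS|^2\le2\|P-Q\|_{\TV}(E_PS^2+E_QS^2).
\]
Averaging over $\sigma$ gives $ES\le C\sqrt\Delta$. So $\Delta$ is bounded away
from zero.

(b) Take $\delta=n^{-1/4}$ and an even integer $1/h\sim n^\vartheta$ with
$1/d<\vartheta<1/(4\beta)$. Then $nh^d\to0$ and $\delta h^{-\beta}\to0$. We can
therefore let $\varrho$ depend on $n$ so that $\int\varrho\to1$, while still
$q_\sigma\in C^\beta_L$. Use only the cubes in $\{x_1\le1/2\}$, and put
$t(x)=|q_\sigma(x)|$. The conditional densities
\[
\bar f_x(y)=\tfrac12\big(f(y-t(x))+f(y+t(x))\big)
=f(y)\Big(1+\frac{t(x)^2f''(y)}{2f(y)}+O(n^{-1})\Big)
\]
define a local alternative in direction $g=\frac12I\{x_1\le1/2\}f''/f$. The space
$\mathcal T_F$ is spanned by $y/(1+y^2)$ and $(y^2-1)/(1+y^2)$. It does not
contain $f''/f=(6y^2-2)/(1+y^2)^2$, so $g^*\ne0$.

Write $f(y\mp t(x))=\bar f_x(y)(1\pm r_x(y))$ and
$\tau_i=\int r_{X_i}^2\bar f_{X_i}\le Cn^{-1/2}$. Given the covariates, both
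$P_{n,g}$ and the mixture of the null models over $\sigma$ are products over the
cubes. On the $k$-th cube, the likelihood ratio of the mixture has second moment
\[
\tfrac12\prod(1+\tau_i)+\tfrac12\prod(1-\tau_i)\le\cosh\Big(\sum\tau_i\Big)
\le\exp(Cn_k^2/n)
\]
under $P_{n,g}$, where $i$ runs over the observations in the cube. The left side
equals one if $n_k\le1$. Hence the full likelihood ratio has conditional second
moment at most $\exp(Cn^{-1}\sum_kn_k(n_k-1))$. The exponent has expectation at
most $Cnh^d\to0$. So the mixture and $P_{n,g}$ merge in total variation.
\hfill$\Box$

\section{Technical results}\label{appC}

\begin{lemma}\label{bary}
For a distribution $Q$ on $\R$ let $M_Q(w)=\int z_w\,dQ$ and $m_2=\int z^2\,dQ$.
\begin{enumerate}[label=(\alph*)]
\item If $M_Q(\ii)=0$, then $|M_Q(w)|\ge\frac14(1-|m_2|)\,|w-\ii|/|w+\ii|$ for all
$w$.
\item For $\kappa>0$ there is $C$ with the following property. If
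$|M_Q(\ii)|\le1/C$ and $|m_2|\le1-\kappa/2$, then $Q$ has a unique barycentre $w$,
we have $|w-\ii|\le C|M_Q(\ii)|$, and the real derivative of $M_Q$ at $w$ has an
inverse of norm at most $C$.
\item If $G$ is a distribution on $\T$ without atoms and $\int\zeta\,dG=0$, the
first coordinates of $GD_1\Psi$ and $GD_2\Psi$ are linearly independent over $\R$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
(a) Write $(w-\ii)/(w+\ii)=re^{\ii\alpha}$ and $z(y)=e^{\ii(\alpha+\vartheta)}$.
Then $z_w(y)$ equals $(e^{\ii\vartheta}-r)/(1-re^{\ii\vartheta})$ times a constant
of modulus one. With $t=2r/(1+r^2)\in[r,1)$, the real part of this fraction is
\[
\cos\vartheta-\frac{t\sin^2\vartheta}{1-t\cos\vartheta}
\le\cos\vartheta-\frac r2\sin^2\vartheta .
\]
Now use $\int\cos\vartheta\,dQ=0$ and $\int\sin^2\vartheta\,dQ\ge(1-|m_2|)/2$.

(b) By (\ref{diff}), at $w=\ii$ we have
$|dM_Q|\ge\frac12(1-|m_2|-2|M_Q(\ii)|)|dw|$, and the second derivatives of $M_Q$
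are bounded near $\ii$ uniformly in $Q$. The inverse function theorem gives a root
$w$ with the stated bounds. If $|M_Q(\ii)|$ is small enough, then
$|\int z_w^2\,dQ|<1$. Uniqueness follows from (a) after an affine change of
variables.

(c) Up to the factor $-\ii/2$, the two coordinates are $\int\zeta\cos\theta\,dG$
and $\int\zeta\sin\theta\,dG$. These are the columns of the second moment matrix
of $(\cos\theta,\sin\theta)$, which is positive definite. \hfill$\Box$

\begin{lemma}\label{dense}
Fix a model in $\M(\beta,L/2,2\kappa)$.
\begin{enumerate}[label=(\alph*)]
\item The functions $\varphi\circ z$, where $\varphi$ is a real trigonometric
polynomial with $G\varphi=GD_1\varphi=GD_2\varphi=0$, form a dense subspace of
$L_2^0(F)\ominus\mathcal T_F$.
\item For $k$ in a dense subset of $\mathcal N$, the sequence $P_{n,k}$ can be
chosen so that it is generated by a model in $\M$ for all large $n$.
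\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
(a) Multiplying by smooth cutoffs $\chi(y/M)$ and letting $M\to\infty$ shows that
(\ref{score}) is equivalent to
\begin{equation}\label{score2}
\int\psi\cdot(\varphi\circ z)\,dF=c_1GD_1\varphi+c_2GD_2\varphi\qquad
\mbox{for all smooth $\varphi$ on $\T$}.
\end{equation}
So $\mathcal T_F\subset L_2^0(F)$, and the functions in (a) are orthogonal to it.
Conversely, let $\psi\in L_2^0(F)$ be orthogonal to them. On trigonometric
polynomials, the left side of (\ref{score2}) vanishes on the common kernel of the
three functionals $G$, $GD_1$ and $GD_2$. It is therefore a linear combination of
them. Taking $\varphi=1$ shows that $G$ has coefficient zero. Trigonometric
polynomials are dense in $C^1(\T)$, so (\ref{score2}) holds and
$\psi\in\mathcal T_F$.

(b) We use two classical facts. First, a distribution with
$(\int\varrho'\,dF)^2\le C\int\varrho^2\,dF$ for all $\varrho\in C_c^\infty(\R)$
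has an absolutely continuous density with finite Fisher information [Huber (1981),
Chapter 4, Theorem 4.2]. Second, the location family of such a density is
differentiable in quadratic mean [Lehmann and Romano (2005), Corollary 12.2.1].

Let $0\ne\psi\in\mathcal T_F$, and let $\mathsf A_t$ be the flow of
$\dot y=c_1+c_2y$, which consists of increasing affine maps. Then $F$ has a
density $f$, and the family of distributions of $\mathsf A_t(\eps_1)$ is
differentiable in quadratic mean at $t=0$ with score $\psi$. For $c_2=0$ this
follows directly from the two facts. For $c_2\ne0$, apply them on each side of the
fixed point $y_0=-c_1/c_2$, which is not an atom. In the coordinate $\log|y-y_0|$
the flow is a translation.

Now let $k(x,y)=k_0(y)+\gamma_1(x)\psi_1(y)+\gamma_2(x)\psi_2(y)$, with $k_0$
bounded and centered, $\gamma_r$ polynomials and $\psi_r\in\mathcal T_F$. Such
functions are dense in $\mathcal N$. Draw the error from $(1+n^{-1/2}k_0)\,dF$,
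independently of $X$. Then apply the flows of the non-zero $\psi_r$ at times
$n^{-1/2}\gamma_r(X)$. The flows act on square roots of densities as strongly
continuous unitary groups on $L_2(\R)$, so the derivatives of the successive
perturbations add. We obtain a local alternative in direction $k$, and it is of
the form (\ref{model}). By Lemma \ref{bary}(b) the barycentre of
$(1+n^{-1/2}k_0)\,dF$ tends to $\ii$. After normalization, the new location and
scale functions tend to $q$ and $s$ in H\"older norm, and the second moment in
(A2) converges. So the model lies in $\M$ for large $n$. \hfill$\Box$

\begin{lemma}\label{pilot}
Let $d\ge4$. There are estimators $\hat q,\hat s$, based on
$n_0=\lfloor n/\ell\rfloor$ observations and always satisfying (A1), such that for
all models in $\M$, with probability at least $1-C/n$,
\[
\|\hat q-q\|_\infty+\|\hat s-s\|_\infty\le C\ell\,n^{-\beta/(2\beta+d)} .
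\]
\end{lemma}

\noindent{\bf Proof.}
For $w$ in the rectangle $[-L,L]+\ii[1/L,L]$ let
\[
M(x,w)=E[z_w(Y)\mid X=x]=M_F\big((w-q(x))/s(x)\big).
\]
By (\ref{diff}), its real and imaginary parts belong to $C^\beta_C$ as functions
of $x$. Let $\hat M(\cdot,w)$ be the least squares fit to the bounded responses
$z_w(Y_i)$ by polynomials of degree $\lceil\beta\rceil-1$ on cubes of side
$H=1/\lceil n^{1/(2\beta+d)}\rceil$.

By (A3) and Bernstein's inequality, with probability at least $1-C/n$ the Gram
matrices of the rescaled monomials have all eigenvalues of exact order $n_0H^d$ on
every cube. On this event the bias is $O(H^\beta)$, and $\hat M$ is Lipschitz in
$w$ with a bounded constant. Apply Hoeffding's inequality to the fitted
coefficients, with a union bound over the cubes and an $n^{-1}$-grid of values
$w$. With probability at least $1-C/n$ this gives
\[
\sup_{x,w}|\hat M(x,w)-M(x,w)|\le C\Big(H^\beta+\sqrt{\ell/(n_0H^d)}\Big)
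\le C\ell\,n^{-\beta/(2\beta+d)}.
\]
Let $(\hat q,\hat s)$ minimize $\sup_x|\hat M(x,\hat q(x)+\ii\hat s(x))|$ over a
finite $n^{-1}$-net, in the supremum norm, of the pairs satisfying (A1). Since
$M(x,q(x)+\ii s(x))=0$, it follows that
$\sup_x|M(x,\hat q(x)+\ii\hat s(x))|\le C\ell n^{-\beta/(2\beta+d)}$. Lemma
\ref{bary}(a) yields the assertion. \hfill$\Box$

\section*{References}

\begin{description}\setlength{\itemsep}{0pt}
\item[R.F.\ Barber and L.\ Janson] (2022). \emph{Testing goodness-of-fit and
conditional independence with approximate co-sufficient sampling.} Ann.\ Statist.\
50, 2514--2544.
\item[M.\ Birke, N.\ Neumeyer and S.\ Volgushev] (2016). \emph{The independence
process in conditional quantile location-scale models and an application to
testing for monotonicity.} arXiv:1609.07696.
\item[J.R.\ Blum, J.\ Kiefer and M.\ Rosenblatt] (1961). \emph{Distribution free
tests of independence based on the sample distribution function.} Ann.\ Math.\
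Statist.\ 32, 485--498.
\item[D.\ Chen, R.\ Hore and R.F.\ Barber] (2026). \emph{Local permutation tests
for conditional independence: an adaptive binning perspective.} arXiv:2607.20751.
\item[S.\ Choi, W.J.\ Hall and A.\ Schick] (1996). \emph{Asymptotically uniformly
most powerful tests in parametric and semiparametric models.} Ann.\ Statist.\ 24,
841--861.
\item[N.\ Deb, B.B.\ Bhattacharya and B.\ Sen] (2021). \emph{Pitman efficiency
lower bounds for multivariate distribution-free tests based on optimal transport.}
arXiv:2104.01986.
\item[A.\ Douady and C.J.\ Earle] (1986). \emph{Conformally natural extension of
homeomorphisms of the circle.} Acta Math.\ 157, 23--48.
\item[J.\ Durbin] (1961). \emph{Some methods of constructing exact tests.}
Biometrika 48, 41--55.
\item[J.H.J.\ Einmahl and I.\ Van Keilegom] (2008a). \emph{Specification tests in
nonparametric regression.} J.\ Econometrics 143, 88--102.
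\item[J.H.J.\ Einmahl and I.\ Van Keilegom] (2008b). \emph{Tests for independence
in nonparametric regression.} Statist.\ Sinica 18, 601--616.
\item[M.\ Hallin, D.\ Hlubinka and \v S.\ Hudecov\'a] (2020). \emph{Fully
distribution-free center-outward rank tests for multiple-output regression and
MANOVA.} arXiv:2007.15496.
\item[Z.\ Hl\'avka, M.\ Hu\v skov\'a and S.G.\ Meintanis] (2011). \emph{Tests for
independence in non-parametric heteroscedastic regression models.} J.\
Multivariate Anal.\ 102, 816--827.
\item[W.\ Hoeffding] (1948). \emph{A non-parametric test of independence.} Ann.\
Math.\ Statist.\ 19, 546--557.
\item[Z.\ Huang and B.\ Sen] (2023). \emph{Multivariate symmetry:
distribution-free testing via optimal transport.} arXiv:2305.01839.
\item[P.J.\ Huber] (1981). \emph{Robust Statistics.} Wiley, New York.
\item[E.V.\ Khmaladze and H.L.\ Koul] (2009). \emph{Goodness-of-fit problem for
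errors in nonparametric regression: distribution free approach.} Ann.\ Statist.\
37, 3165--3185.
\item[I.\ Kim, M.\ Neykov, S.\ Balakrishnan and L.\ Wasserman] (2022). \emph{Local
permutation tests for conditional independence.} Ann.\ Statist.\ 50, 3388--3414.
\item[R.\ Koenker and Z.\ Xiao] (2002). \emph{Inference on the quantile regression
process.} Econometrica 70, 1583--1612.
\item[E.L.\ Lehmann and J.P.\ Romano] (2005). \emph{Testing Statistical
Hypotheses.} Third edition. Springer, New York.
\item[K.\ Marton] (1986). \emph{A simple proof of the blowing-up lemma.} IEEE
Trans.\ Inform.\ Theory 32, 445--446.
\item[P.\ McCullagh] (1996). \emph{M\"obius transformation and Cauchy parameter
estimation.} Ann.\ Statist.\ 24, 787--808.
\item[N.\ Neumeyer] (2009). \emph{Testing independence in nonparametric
regression.} J.\ Multivariate Anal.\ 100, 1551--1566.
\item[F.J.\ O'Reilly and C.P.\ Quesenberry] (1973). \emph{The conditional
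probability integral transformation and applications to obtain composite
chi-square goodness-of-fit tests.} Ann.\ Statist.\ 1, 74--83.
\item[J.\ Robins, E.\ Tchetgen Tchetgen, L.\ Li and A.\ van der Vaart] (2009).
\emph{Semiparametric minimax rates.} Electron.\ J.\ Stat.\ 3, 1305--1321.
\item[C.\ Schultheiss and P.\ B\"uhlmann] (2023). \emph{Assessing the overall and
partial causal well-specification of nonlinear additive noise models.}
arXiv:2310.16502.
\item[Y.\ Shen, C.\ Gao, D.\ Witten and F.\ Han] (2020). \emph{Optimal estimation
of variance in nonparametric regression with random design.} Ann.\ Statist.\ 48,
3589--3618.
\item[A.W.\ van der Vaart] (1998). \emph{Asymptotic Statistics.} Cambridge
University Press, Cambridge.
\item[A.W.\ van der Vaart and J.A.\ Wellner] (1996). \emph{Weak Convergence and
Empirical Processes.} Springer, New York.
\end{description}

\end{document}
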